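# THE PRICE OF ACCELERATION IN NONCONVEX SPARSITY-BASED FEATURE SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how many gradient evaluations are needed to find an $\varepsilon$-stationary point of a convex loss with $L$-Lipschitz gradient plus the penalty $\rho(\|W\|_{2,1}-\|W\|_{K,21})$, given an initial gap of at most $\Delta$. The feature selection model of An, Dong and Qin takes this form after Nesterov's smoothing, and $L$ grows as the smoothing is refined. For $\varepsilon\le\rho\le\sqrt{L\Delta}$, we give a randomized method whose expected cost is the convex rate $\sqrt{L\Delta}/\varepsilon$ times $(CK^2\rho/\varepsilon)^{K/2+2}$ and one logarithm, for any number of features and classes. Here $C$ is an absolute constant. We then show that a factor $(\rho/(C\varepsilon))^{K/2}$ is necessary, in the worst case over convex losses, for every randomized method that sees only values and gradients. This lower bound holds when $\rho\ge C\varepsilon$, $L\Delta/\rho^2\ge(\rho/\varepsilon)^{K+2}$, and the number of features is large enough.

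**Keywords.** Feature selection; Trimmed $\ell_{2,1}$-norm; Smoothing technique; Acceleration; Oracle complexity.

## 1. Introduction

Embedded feature selection methods fit a coefficient matrix $W$ and keep the features that correspond to its nonzero rows. Row sparsity can be encouraged by $\ell_{2,1}$-regularization [2] or imposed by an $\ell_{2,0}$-constraint [3]. An, Dong and Qin [1] combined the two. They replaced the constraint by a difference of two matrix norms, smoothed the convex terms by Nesterov's technique [4], and applied the accelerated proximal gradient method of Li and Lin [5].

Smoothing with parameter $\mu$ gives a gradient Lipschitz constant $L$ of order $1/\mu$, and [1, Remark 5.1] observes that a small $\mu$ makes the method slow. For convex problems, acceleration reduces the cost of reaching an $\varepsilon$-stationary point to order $\sqrt{L\Delta}/\varepsilon$, up to a logarithm, where $\Delta$ is the initial gap; see [13]. Our goal is to find out how much of this gain can be kept when the nonconvex penalty is present.

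Earlier work on this penalty, also called the trimmed lasso, falls into two groups. The first concerns exactness and recovery; see [6, 7, 8, 9]. The second concerns algorithms. The accelerated methods in [5, 10] retain the fast rate on convex problems, while the usual sufficient-decrease argument gives $O(L\Delta/\varepsilon^2)$ evaluations on nonconvex ones. Yang and Li [11] obtain an accelerated rate for separable piecewise convex penalties once the iterates have settled on one piece. One can also solve a convex problem for each of the $\binom nK$ feature sets. We know of no published bound for the present penalty that grows like $\sqrt L$ and is independent of $n$, and of no published lower bound beyond the convex one.

**Paper's Contributions:**

- For $\varepsilon\le\rho\le\sqrt{L\Delta}$, we give a randomized method whose expected number of evaluations is at most
$$\Big(\frac{CK^2\rho}{\varepsilon}\Big)^{K/2+2}\frac{\sqrt{L\Delta}}{\varepsilon}\log\frac{2L\Delta}{\varepsilon^2}$$
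(Theorem 4.1). For the smoothed model of [1], the dependence on $\mu$ becomes $\mu^{-1/2}\log(1/\mu)$ instead of $\mu^{-1}$.
- For $\rho\ge C\varepsilon$, $L\Delta/\rho^2\ge(\rho/\varepsilon)^{K+2}$ and large $n$, we prove that every randomized first-order method needs
$$\Big(\frac{\rho}{C\varepsilon}\Big)^{K/2}\frac{\sqrt{L\Delta}}{\varepsilon}$$
evaluations on some convex loss (Theorem 5.1). Thus, in this range and apart from the logarithm, the exponent of $\rho/\varepsilon$ is determined for every $K$ to within an additive constant $2$.

The lower bound concerns methods that use the smooth term as a black box, as the method of [1] does. The hard loss is not of the regression form used in [1].

We borrow several ideas. Sampling before a local search goes back to Aldous [15], and our recursive use of it resembles Kalai's randomized simplex method [16]. A fixed decrease at each change of convex piece is used in [11]. Chains that reveal one coordinate per query, with flat regions that defeat randomization, come from [12, 13, 14]. The new ingredients are a recursion that fixes one selected feature at a time, and a hard instance in which the $K$ selected features act as the digits of a counter.

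**Notation:** The rows of $W\in\mathbb R^{n\times c}$ are $w^1,\dots,w^n$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $d(\cdot\,;\Omega)$ for the distance to $\Omega$. The sum of all row norms is $\|W\|_{2,1}$, and the sum of the $K$ largest is $\|W\|_{K,21}$, where $1\le K\le n$. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

**Paper's organization:** Section 2 states the problem. Section 3 develops local routines, and Section 4 assembles them into an accelerated method. Section 5 proves the lower bound.

## 2. Problem Formulations

Let $\mathscr H_K(W):=\|W\|_{2,1}-\|W\|_{K,21}$. Given data $X\in\mathbb R^{n\times m}$ and one-hot labels $Y\in\{0,1\}^{m\times c}$, the penalized model of [1] minimizes
$$\|X^\top W-Y\|_{2,1}+\gamma\|W\|_{2,1}+\rho\,\mathscr H_K(W).$$
Smoothing replaces each row norm $\|u\|$ in the first two terms by $\max_{\|v\|\le1}\{\langle u,v\rangle-\frac\mu2\|v\|^2\}$. The resulting function $\mathscr F_\mu$ is a special case of
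$$\mathscr L(W):=\Theta(W)+\rho\,\mathscr H_K(W).\tag{2.1}$$

We call $\Theta$ *admissible* if it is convex, its gradient is $L$-Lipschitz, and $\mathscr L(0)-\inf\mathscr L\le\Delta$. A *first-order method* knows $n,c,K,\rho,L,\Delta,\varepsilon$. It learns about $\Theta$ only through *calls*, each of which returns $(\Theta(W),\nabla\Theta(W))$ at a point of its choice. It may be randomized, and only calls are counted.

For a smooth convex function $f$, a set $S\subset\{1,\dots,n\}$ and a nonempty family $\mathcal P$ of $K$-element sets, put
$$f_S(W):=f(W)+\rho\sum_{i\notin S}\|w^i\|,\qquad f_{\mathcal P}:=\min_{S\in\mathcal P}f_S.$$
A set $S\in\mathcal P$ is *active* at $W$ if it attains this minimum. Being active does not depend on $f$.

**Definition 2.1.** A point $W$ is *$\varepsilon$-stationary* for $f_{\mathcal P}$ if $d(0;\partial f_S(W))\le\varepsilon$ for some set $S$ that is active at $W$.

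When $\mathcal P$ consists of all $K$-element sets, we have $\Theta_{\mathcal P}=\mathscr L$, and the active sets index $K$ rows of largest norm.

**Remark 2.1.** For $\mathscr L$, Definition 2.1 says that $d(0;\partial\mathscr L(W))\le\varepsilon$, where $\partial\mathscr L$ is the limiting subdifferential used in [5]. Indeed, $\partial\mathscr L(W)$ is contained in the union of the sets $\partial\Theta_S(W)$ over active $S$; see [18, Proposition 1.113]. For the reverse inclusion, enlarge the rows in $S$ slightly, so that $S$ becomes the only active set, and pass to the limit.

## 3. Local Routines

In this section and the next, $0<\varepsilon\le\rho$. We fix an integer $J\ge2$, which bounds the depth of a recursion, and set
$$\delta:=\frac{\varepsilon}{J+1},\qquad r_0:=\frac{4\delta}{L},\qquad\kappa:=\frac{16K\rho}{\delta}\ge48K.$$
A function has *order* $h$ if it equals $\Theta$ plus at most $h$ known terms $\frac\lambda2\|\cdot-V\|^2$ with $0<\lambda\le L/4$.

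**Definition 3.1.** Let $1\le h\le J$. An *$h$-routine* for $\mathcal P$ takes a function $f$ of order $J-h$, a point $W$ and a radius $r\ge r_0$. It returns a point $Z$ with one of the following properties, and reports which:

**(S)** $\|Z-W\|\le r$, and $Z$ is $(h+1)\delta$-stationary for $f_{\mathcal P}$;

**(D)** $f_{\mathcal P}(Z)\le f_{\mathcal P}(W)-\frac\delta8\max\{r,\|Z-W\|\}$.

The routine has *price* $\Gamma\ge1$ if its expected number of calls is always at most $\Gamma\tau(r)$, where $\tau(r):=\sqrt{r/r_0}\,\log(\kappa r/r_0)$.

An $h$-routine is also an $h'$-routine for $h\le h'\le J$. Let $\mathcal P(W,r)$ denote the family of sets in $\mathcal P$ that are active at some point within distance $r$ of $W$.

**Lemma 3.1.** (i) *If $S\in\mathcal P(W,r)$, then $f_S(W)\le f_{\mathcal P}(W)+2K\rho r$.*

(ii) *If $\mathcal P(W,r)\subset\mathcal Q\subset\mathcal P$, then a point satisfying* (S) *or* (D) *for $\mathcal Q$ satisfies the same property for $\mathcal P$.*

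*Proof.* Let $S'$ be active at $W$. The function $f_S-f_{S'}$ is $2K\rho$-Lipschitz and is nonpositive wherever $S$ is active. This gives (i). For (ii), note that $f_{\mathcal Q}\ge f_{\mathcal P}$, with equality within distance $r$ of $W$. □

At the smallest scale we use the following *elementary step*.

**Lemma 3.2.** *Let $f$ have order $J$ and let $U$ be any point. Two calls suffice to find either a $\delta$-stationary point of $f_{\mathcal P}$ within distance $r_0/4$ of $U$, or a point $Z$ with*
$$f_{\mathcal P}(Z)\le f_{\mathcal P}(U)-\tfrac\delta8\max\{r_0,\|Z-U\|\}.$$

*Proof.* Let $S$ be active at $U$. Take one proximal gradient step with step size $1/L$ for $\Theta+(f_S-\Theta)$, and call the result $V$. Then $f_S(V)\le f_S(U)-\frac L2\|V-U\|^2$, and
$$\nabla\Theta(V)-\nabla\Theta(U)-L(V-U)\in\partial f_S(V).$$
This subgradient has norm at most $L\|V-U\|$, because $L\,\mathrm{Id}-\nabla\Theta$ is $L$-Lipschitz. If $\|V-U\|>\delta/L$, take $Z=V$. Otherwise $d(0;\partial f_S(V))\le\delta$, and we are done if $S$ is active at $V$.

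In the remaining case, $f_{S'}(V)<f_S(V)$ for some $S'\in\mathcal P$. Hence $v^i\ne0$ for some $i\in S'\setminus S$, and row $i$ of $\nabla f(V)$ has norm at least $\rho-\delta\ge J\delta$. Obtain $Z$ by moving row $i$ a distance $\delta/L$ against this gradient. Since $\nabla f$ is $(1+J/4)L$-Lipschitz,
$$f_{S'}(V)-f_{S'}(Z)\ge\Big(J-\frac{1+J/4}{2}\Big)\frac{\delta^2}{L}\ge\frac{\delta r_0}{8}.$$
Finally, $\|Z-U\|\le2\delta/L\le r_0$. □

We now describe the parts common to all our $h$-routines. Fix an input $(f,W,r)$ and put
$$E:=\frac{\delta r}{8},\qquad\varphi:=f+\frac{\delta}{2r}\|\cdot-W\|^2.$$
The function $\varphi$ has order $J-h+1$.

**Lemma 3.3.** *For any set $S$ and any point $U$, one can find with $O(\tau(r))$ calls a point $V$ such that*
$$\varphi_S(V)-\min\varphi_S\le\frac{r_0}{\kappa r}\big(\varphi_S(U)-\varphi_S(V)\big).\tag{3.1}$$

*Proof.* Apply FISTA with smooth part $\Theta$. By [17, Theorem 4.4], after $k$ steps the gap is at most $2L\|U-U^*\|^2/(k+1)^2$, where $U^*$ is the minimizer. Since $\varphi_S$ is $(\delta/r)$-strongly convex, $O(\sqrt{r/r_0})$ steps halve the gap. Restart $\lceil\log_2(1+\kappa r/r_0)\rceil$ times. □

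Call $U$ *low* if $\varphi_{\mathcal P}(U)\le f_{\mathcal P}(W)+\frac54E$. Say that $U$ *passes the exit test* if $f_{\mathcal P}(U)\le f_{\mathcal P}(W)-E$.

**Lemma 3.4.** *Let $U$ be low. If $U$ passes the exit test, then it satisfies* (D). *If it fails the test, then*
$$\varphi_{\mathcal P}(U)>f_{\mathcal P}(W)-E,\tag{3.2}$$
*and every $h\delta$-stationary point of $\varphi_{\mathcal P}$ within distance $r/4$ of $U$ satisfies* (S).

*Proof.* Put $x=\|U-W\|$. Since $U$ is low,
$$f_{\mathcal P}(W)-f_{\mathcal P}(U)\ge\frac{\delta x^2}{2r}-\frac54E.$$
For $x\ge r$, the right-hand side is at least $\delta x/8$. Together with the exit test, this gives (D).

If the test fails, then (3.2) follows from $\varphi\ge f$, and the displayed inequality gives $x<\frac34r$. It remains to note that $\|\nabla\varphi-\nabla f\|\le\delta$ within distance $r$ of $W$. □

All current points of our routines will be low. We apply the exit test to each of them, and stop with (D) if it is passed.

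From a current point $U$ that fails the test, a *move of radius* $t\in[0,r/\kappa]$ is defined as follows. If $t<r_0$, apply the elementary step to $\varphi_{\mathcal P}$. If $t\ge r_0$, choose $\mathcal Q$ with $\mathcal P(U,t)\subset\mathcal Q\subset\mathcal P$, and apply an $(h-1)$-routine for $\mathcal Q$ to $(\varphi,U,t)$. By Lemmas 3.1 and 3.4, a stationary outcome lets us stop with (S). Otherwise we obtain a new current point $Z$ with
$$\varphi_{\mathcal P}(Z)\le\varphi_{\mathcal P}(U)-\tfrac\delta8\max\{\bar t,\|Z-U\|\},\qquad\bar t:=\max\{t,r_0\}.\tag{3.3}$$
If the routine used has price at most $\Gamma$, the move costs $O(\Gamma\tau(\bar t))$ calls in expectation.

> **Algorithm 1. A run.**
>
> INPUT: a low point $V$. Set $U\leftarrow V$.
>
> **while** $U$ fails the exit test **do**
>
> &emsp;Set $t\leftarrow\big(\varphi_{\mathcal P}(V)-\varphi_{\mathcal P}(U)\big)/(20K\rho)$ and make a move of radius $t$.
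>
> &emsp;If its outcome $Z$ is stationary, stop with $Z$ and (S). Otherwise set $U\leftarrow Z$.
>
> **end while**
>
> OUTPUT: $U$ and (D).

**Lemma 3.5.** *All radii in a run are at most $r/\kappa$. If the routines used in its moves have price at most $\Gamma\ge1$, then the run costs $O(\Gamma\sqrt\kappa\,\tau(r))$ calls in expectation.*

*Proof.* By (3.2), the total decrease before any move is less than $\frac94E$. Hence $t\le r/\kappa$. By (3.3), each move increases $t$ by at least $\bar t/(10\kappa)$.

The radii $t\ge r_0$ therefore grow geometrically, with ratio at least $1+1/(10\kappa)$. Their square roots sum to $O(\kappa\sqrt{r/\kappa})$. The number of moves with $t<r_0$ is at most $1+\min\{10\kappa,9r/(4r_0)\}=O(\sqrt{\kappa r/r_0})$. Thus $\sum\tau(\bar t)=O(\sqrt\kappa\,\tau(r))$ on every execution. Conditioning on the past before each move completes the proof. □

## 4. An Accelerated Method

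A run makes its radius proportional to the progress already achieved. To exploit this, we start it from a point beyond which progress forces the local problem to be simpler. We do this in two ways. The first reduces the number of relevant sets.

**Proposition 4.1.** *For $1\le j\le J$, every family $\mathcal P$ has a $j$-routine of price $C^j\kappa^{(j-1)/2}|\mathcal P|^{1/j}$.*

*Proof.* We use induction on $j$. By Lemma 3.1, we may replace $\mathcal P$ by $\mathcal P(W,r)$. Then $\varphi_S(W)\le f_{\mathcal P}(W)+\kappa E$ for all $S\in\mathcal P$.

If $j=1$, let $\mathcal S=\mathcal P$. Otherwise, let $\mathcal S$ consist of $s=\lceil|\mathcal P|^{1/j}\rceil$ independent uniform samples from $\mathcal P$. For each $S\in\mathcal S$, apply Lemma 3.3 from $W$ to obtain $V_S$. Let $V$ minimize $\varphi_{\mathcal P}$ among $W$ and these points. Then $V$ is low.

Suppose that $V$ fails the exit test. By (3.2), $\varphi_S(W)-\varphi_S(V_S)\le(\kappa+1)E$. Hence (3.1) gives
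$$\min\varphi_S\ge\varphi_{\mathcal P}(V)-\delta r_0\quad\text{for all }S\in\mathcal S.\tag{4.1}$$
Start a run at $V$. If $j=1$, then (4.1) and (3.3) show that it consists of at most nine elementary steps. This proves the base case.

For $j\ge2$, define
$$\mathcal B:=\{S\in\mathcal P\mid\min\varphi_S<\min\varphi_{S'}\text{ for all }S'\in\mathcal S\}.$$
Ranking the sets by $\min\varphi_S$, we find that
$$\mathbb E|\mathcal B|\le\sum_{i=1}^{|\mathcal P|}\Big(1-\frac{i}{|\mathcal P|}\Big)^s\le\frac{|\mathcal P|}{s+1}\le|\mathcal P|^{(j-1)/j}.$$
Consider a move of radius $t\ge r_0$ from $U$. Every $S\in\mathcal P(U,t)$ satisfies
$$\varphi_S(U)\le\varphi_{\mathcal P}(U)+2K\rho t=\varphi_{\mathcal P}(V)-18K\rho t<\varphi_{\mathcal P}(V)-\delta r_0.$$
By (4.1), $\mathcal P(U,t)\subset\mathcal B$. We use the $(j-1)$-routine for $\mathcal P(U,t)$, whose price is at most $C^{j-1}\kappa^{(j-2)/2}|\mathcal B|^{1/(j-1)}$.

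Apply Lemma 3.5 conditionally on $\mathcal S$, and then Jensen's inequality. The total price is
$$O\Big(s+\sqrt\kappa\,\big(1+C^{j-1}\kappa^{(j-2)/2}|\mathcal P|^{1/j}\big)\Big).$$
This is at most the claimed price when $C$ is large enough. □

The second reduction removes the dependence on $n$. For $|A|\le K$, let $\mathcal P_A$ be the family of all $K$-element sets containing $A$.

**Proposition 4.2.** *Let $J=K+4$ and $|A|=K-k$ with $0\le k\le K$. Then $\mathcal P_A$ has a $(k+4)$-routine of price $C^{k+4}\kappa^{k/2+2}$.*

*Proof.* For $k=0$ the family has one member, and Proposition 4.1 applies. Let $k\ge1$, $\mathcal P=\mathcal P_A$ and $M=\lceil\kappa^2\rceil$. List the norms of the rows of $U$ outside $A$ as $\theta_1\ge\theta_2\ge\cdots$, padded with zeros. Define
$$a(U):=\frac{\rho k}{M}\sum_{i\le M}\theta_i,\qquad D(U):=\rho\sum_{i\le k}\theta_i-a(U).$$
The function $a$ is Lipschitz with constant $\rho k/\sqrt M\le\delta/16$. Moreover,
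$$\varphi_{\mathcal P}+D=\varphi_A-a,\qquad0\le D\le K\rho(\theta_1-\theta_M).\tag{4.2}$$

*Claim. If $t\ge r_0$ and $D(U)\ge5K\rho t$, then a move of radius $t$ can use a $(k+3)$-routine of price at most $\Gamma:=C^{k+3}\kappa^{(k+3)/2}$.*

Indeed, $\theta_1-\theta_M\ge5t$, and each row norm changes by at most $t$ within distance $t$ of $U$. If $\theta_1-\theta_{k+1}>2t$, then the row $i$ of rank one belongs to every set in $\mathcal P(U,t)$. In this case we use $\mathcal Q=\mathcal P_{A\cup\{i\}}$ and the induction hypothesis. Otherwise $\theta_k-\theta_M>2t$, so no set in $\mathcal P(U,t)$ contains a row of rank $M$ or more. Then $|\mathcal P(U,t)|\le\kappa^{2k}$, and Proposition 4.1 with $j=4$ gives the price $C^4\kappa^{3/2+k/2}$. This proves the claim.

The routine has three phases.

*Phase 1.* Start at $W$. While $D(U)>E$, make moves of radius $t=E/(5K\rho)=2r/(5\kappa)$. By (3.2) and (3.3), there are at most $2r/\bar t$ such moves. Their expected cost is $O(\Gamma\sqrt\kappa\,\tau(r))$.

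*Phase 2.* Now $D(U)\le E$ and $\varphi_{\mathcal P}(U)\le f_{\mathcal P}(W)$. Apply Lemma 3.3 to $\varphi_A$ from $U$ to obtain $V$, and put $g=\varphi_A(U)-\varphi_A(V)\ge0$. At both points, $\varphi_A$ is within $2g$ of its minimum. By strong convexity, $\|U-V\|\le4\sqrt{gr/\delta}$, and so
$$|a(U)-a(V)|\le\sqrt{gE/2}\le g/2+E/4.$$
By (4.2),
$$\varphi_{\mathcal P}(V)\le\varphi_A(V)-a(V)\le f_{\mathcal P}(W)+\tfrac54E-\tfrac g2.$$
Thus $V$ is low. If it fails the exit test, then (3.2) gives $g\le\frac92E$, and (3.1) gives $\varphi_A(V)\le\min\varphi_A+\delta r_0$.

*Phase 3.* Start a run at $V$. At a current point $U$, put $e=\varphi_{\mathcal P}(V)-\varphi_{\mathcal P}(U)=20K\rho t$. Summing (3.3) gives $\|U-V\|\le8e/\delta$, so $a(U)\le a(V)+e/2$. Therefore
$$D(U)\ge\varphi_A(V)-\delta r_0-a(V)-\frac e2-\varphi_{\mathcal P}(U)\ge\frac e2-\delta r_0.$$
When $t\ge r_0$, this is at least $5K\rho t$, and the claim applies.

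By Lemma 3.5, the total price is $O(\Gamma\sqrt\kappa)$. This closes the induction when $C$ is large enough. □

**Theorem 4.1.** *Let $0<\varepsilon\le\rho\le\sqrt{L\Delta}$. For all $n$, $c$ and $K$, there is a randomized first-order method that finds an $\varepsilon$-stationary point of* (2.1) *for every admissible $\Theta$, using in expectation at most*
$$\Big(\frac{CK^2\rho}{\varepsilon}\Big)^{K/2+2}\frac{\sqrt{L\Delta}}{\varepsilon}\log\frac{2L\Delta}{\varepsilon^2}\tag{4.3}$$
*calls. For any integer $j\ge2$, the same holds with the first factor replaced by $\binom nK^{1/j}(CjK\rho/\varepsilon)^{j/2}$.*

*Proof.* Apply Proposition 4.2 with $A=\emptyset$ to the input $(\Theta,0,r)$, where $r=9\Delta/\delta\ge r_0$. Outcome (D) would decrease $\mathscr L$ by more than $\Delta$, so it is impossible. The output is therefore $(J+1)\delta$-stationary, that is, $\varepsilon$-stationary.

We have $\kappa\le96K^2\rho/\varepsilon$ and $r/r_0=\frac94(K+5)^2L\Delta/\varepsilon^2$. Absorbing the remaining polynomial factors in $K$ into $C^{K/2}$ gives (4.3). For the last assertion, argue in the same way with Proposition 4.1 and $J=j$. □

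**Corollary 4.1.** *For the smoothed model $\mathscr F_\mu$, Theorem 4.1 applies with $L=(\|X\|_2^2+\gamma)/\mu$ and $\Delta=m$, where $\|X\|_2$ is the spectral norm, provided that $\varepsilon\le\rho\le\sqrt{Lm}$.*

*Proof.* Each smoothed norm is nonnegative and has a $(1/\mu)$-Lipschitz gradient. Also, $\mathscr F_\mu(0)\le\|Y\|_{2,1}=m$. □

## 5. A Lower Bound for First-Order Methods

We now show that the term $K/2$ in the exponent of (4.3) cannot be improved. In the hard instance, the selected features form a path from the root to a leaf of a tree of depth $K$. Every such path, except the last, pushes up a new feature through a long chain of coordinates. A first-order method has to discover these chains one after another.

### 5.1. The construction

Until Theorem 5.1 we take $\rho=1$. Fix integers $b\ge2$ and $T$, and set
$$B=200b,\qquad H=1000b,\qquad\alpha=\frac HT,\qquad\Lambda=\frac1{\alpha^2},\qquad\beta=\frac{\alpha}{2\sqrt T}.$$
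We assume that $T\ge H^2$, so that $\Lambda\ge T$.

Take the complete $b$-ary tree of depth $K$ with root $o$. List its nodes in preorder, and write $u^+$ for the successor of $u$. Let $[u]$ be the set of nonroot nodes on the path from $o$ to $u$, including $u$ when $u\ne o$. The number of nonroot nodes is $Q\ge b^K$.

Each nonroot node $u$ is given coordinates labelled $u,(u,1),\dots,(u,T)$, except that the last node has only $u$ and $(u,1)$. These $n_0$ *used* coordinates are placed at distinct positions in $\{1,\dots,n\}$. The other coordinates are *decoys*.

If $v$ has depth $d\ge1$ and is the $i$th child of its parent, put
$$h_v:=B^{K-d+1}(1+i/b).$$
Put $l_u:=h_u+100$ if $u$ is a leaf, and $l_u:=B$ otherwise. Then $l_u\le3B$, and $l_u\le h_{u^+}$ whenever $u^+$ exists. With $e_j$ denoting the unit vectors, define the two *states of $u$* by
$$p^u:=\sum_{v\in[u]}\Big(h_ve_v+\frac{4H}{\sqrt T}\,e_{(v,1)}\Big),\qquad\hat p^u:=p^u+l_ue_{u^+}.$$
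The second state is omitted for the last node. Let $P$ be the convex hull of all states, including $p^o=0$. Let $\Omega:=P+\prod_jI_j$, where $I_j=[-\beta,4]$ for $j=(u,t)$ with $t\ge2$, and $I_j=[-\beta,\beta]$ for all other $j$.

For $w\in\mathbb R^n$, put $s_{u,t}=\sqrt T\,w_{(u,t)}$ for $t\le T$, and $s_{u,T+1}=w_{u^+}$. Let $\psi(x)=\int_0^x\min\{\max\{y,0\},1\}\,dy$. Define
$$q(w):=\frac\Lambda2\,d(w;\Omega)^2+\frac1T\sum_u\sum_{t=1}^T\psi\Big(\frac{s_{u,t}-s_{u,t+1}}{\alpha}-1\Big),$$
where $u$ ranges over all nodes except the root and the last one. We call the terms of the double sum *links*.

The function $q$ is convex and nonnegative, and $q(0)=0$. Each coordinate occurs in at most two links, so $\nabla q$ is $5\Lambda$-Lipschitz. In particular, $q\le\chi/2$, where $\chi(w):=5\Lambda\|w\|^2$.

To make distant queries uninformative, we take a large number $R$ and set
$$\tilde q(w):=\max_{0\le\omega\le1}\Big\{(1-\omega)q(w)+\omega\chi(w)-R\omega-\frac R2\omega^2\Big\}.$$
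The maximizer $\omega$ is the point of $[0,1]$ nearest to $(\chi-q)/R-1$. It equals $0$ if $\chi\le R$, and $1$ if $\chi\ge4R$. Moreover, $\nabla\tilde q=(1-\omega)\nabla q+\omega\nabla\chi$.

Finally, write $w$ for the first column of $W$ and $W_\perp$ for the remaining columns, if any. Our loss is
$$\Theta_0(W):=\tilde q(w)-\sum_{j=1}^nw_j-\frac{w_{o^+}}{H}+\frac12\|W_\perp\|^2,\qquad\mathscr L_0:=\Theta_0+\mathscr H_K.$$

**Lemma 5.1.** *The function $\Theta_0$ is convex, its gradient is $90\Lambda$-Lipschitz, and $\mathscr L_0(0)-\inf\mathscr L_0\le17B^K$.*

*Proof.* Convexity is clear. The map $\nabla\tilde q$ is locally Lipschitz. Almost everywhere, its derivative has norm at most $10\Lambda+\|\nabla(\chi-q)\|^2/R$, and the second term is present only where $\chi\le4R$. Since $\|\nabla(\chi-q)(w)\|\le10\Lambda\|w\|$, that term is at most $80\Lambda$.

We have $\mathscr L_0(0)=0$. Let $S$ be active at $W$, and put $\zeta=\sum_{j\in S}e_j+e_{o^+}/H$. Then
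$$\mathscr L_0(W)\ge\frac\Lambda2d(w;\Omega)^2-\langle\zeta,w\rangle\ge-\max_{x\in\Omega}\langle\zeta,x\rangle-\frac{\|\zeta\|^2}{2\Lambda}.$$
The entries of each state sum to at most $4B^K+3B+4K\le8B^K$. The entries of $\zeta$ lie in $[0,2]$ and sum to at most $K+1$. Hence $\mathscr L_0(W)\ge-16B^K-5(K+1)\ge-17B^K$. □

### 5.2. The location of stationary points

**Proposition 5.1.** *There is a choice of $R$, depending only on $K$, $b$ and $T$, such that every $\frac1{8H}$-stationary point $W$ of $\mathscr L_0$ satisfies $\chi(w)<4R$ and $w_u\ge B-1$ at the last node $u$.*

*Proof.* Choose an active set $S$ and a matrix $G=\nabla\Theta_0(W)+\Xi$ with $\|G\|\le1/(8H)$, where the rows of $\Xi$ satisfy $\xi^j=0$ for $j\in S$ and $\xi^j\in\partial\|\cdot\|(w^j)$ for $j\notin S$. Put $\eta_j=1-\xi_{j1}\in[0,2]$, so that $\eta_j=1$ on $S$.

In the remaining columns we have $w^j_\perp+\xi^j_\perp=G^j_\perp$, and the two summands have a nonnegative inner product. Thus each has norm at most $\|G^j_\perp\|$. If $j\notin S$ and $w_j>0$, then $\xi^j$ is a unit vector with positive first entry, and so
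$$\eta_j\le\|\xi^j_\perp\|\le\|G^j_\perp\|.\tag{5.1}$$
In the first column we have $\nabla\tilde q(w)=\eta+e_{o^+}/H+G_1$, where $G_1$ is the first column of $G$.

*Step 1: Passing from $\tilde q$ to $q$.* By (5.1), every set $I$ of coordinates satisfies
$$\langle\nabla_I\tilde q(w),w_I\rangle\le2\sqrt K\,\|w_I\|.\tag{5.2}$$
Let $I$ be the set of used coordinates. The function $q$ is the sum of a function $q_I$ of $w_I$ and a function of the decoys, both vanishing at zero. By convexity and $q\le\chi/2$, the left-hand side of (5.2) is at least $q_I(w_I)$. Since $q_I$ grows quadratically, $\|w_I\|\le R_1$ for some $R_1=R_1(K,b,T)$.

Applying (5.2) to all coordinates gives $10\omega\Lambda\|w\|\le2\sqrt K$. If $\omega>0$, then $5\Lambda\|w\|^2>R$. Thus, in every case,
$$10\omega\Lambda\le2\sqrt{5K\Lambda/R}.$$
Choose $R$ so large that this forces $\omega<1$ and $10\omega\Lambda R_1\le1/(8H)$. Then $\chi(w)<4R$ and $\|\nabla_I\tilde q-\nabla_Iq\|\le1/(8H)$. On the used coordinates we therefore have
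$$\nabla q(w)=\eta+e_{o^+}/H+\sigma,\qquad\|\sigma\|\le\frac1{4H}.$$

*Step 2: Estimates on the coordinates.* Write the projection of $w$ onto $\Omega$ as $y+z$, with $y\in P$ and $z_j\in I_j$, and put $g=\Lambda(w-y-z)$. Then $z_j$ is the point of $I_j$ nearest to $w_j-y_j$, and $y$ maximizes $\langle g,\cdot\rangle$ on $P$. So $y$ is a convex combination of states that maximize $\langle g,\cdot\rangle$. We call such states *optimal*.

Let $\pi_{u,t}\in[0,1]$ be the value of $\psi'$ in link $(u,t)$. Put $\pi_{u,0}=0$ and $\pi_{o,T}=1$. Step 1 gives
$$g_{u^+}=\eta_{u^+}+\sigma_{u^+}+\frac{\pi_{u,T}}{H},\qquad g_{(u,t)}=\eta_{(u,t)}+\sigma_{(u,t)}+\frac{\sqrt T}{H}(\pi_{u,t-1}-\pi_{u,t}),\tag{5.3}$$
where $\pi_{u,1}=0$ for the last node. Note that $g_j>0$ implies $w_j>0$. Together with (5.1), this yields
$$|g_v-\mathbf 1_S(v)|\le\frac2H\ \text{ for nonroot nodes }v,\qquad|g_{(u,t)}|\le\frac{4\sqrt T}{H}.\tag{5.4}$$
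For a decoy $j$, we have $\Lambda(|w_j|-\beta)\le|\partial_j\tilde q(w)|\le3$. Since $w=y+z+g/\Lambda$, it follows that
$$|w_v-y_v|\le1,\quad\big|\|w^v\|-y_v\big|\le2\ \text{ for nonroot nodes }v,\qquad\|w^j\|\le6\ \text{ for all other rows}.\tag{5.5}$$

Say that a node $u$ is *dominant* if every optimal state is a state of $u$ or of a descendant of $u$.

*Step 3: If $u$ is dominant, is not the last node, and $w_{u^+}\le H$, then $p^u$ is not optimal.* Comparing $p^u$ with $\hat p^u$, it suffices to show that $g_{u^+}>0$. For $u=o$ this follows from (5.3).

Let $u\ne o$, and suppose that $g_{u^+}\le0$. We show by backward induction on $t=T,\dots,1$ that
$$\pi_{u,t}\le H|\sigma_{u^+}|+\frac{H}{\sqrt T}\sum_{t'>t}|\sigma_{(u,t')}|,\qquad s_{u,t}\le H+2\alpha(T+1-t)\le3H.$$
The first bound holds for $t=T$ by (5.3). Whenever it holds, $\pi_{u,t}\le2H\|\sigma\|\le\frac12$. Hence $s_{u,t}\le s_{u,t+1}+2\alpha$, which gives the second bound. For $t\ge2$, the second bound gives $w_{(u,t)}\le3$, and so $g_{(u,t)}\le0$. Then (5.3) gives the first bound for $t-1$.

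Thus $w_{(u,1)}\le3H/\sqrt T$. Since $u$ is dominant, $y_{(u,1)}=4H/\sqrt T$. Consequently,
$$g_{(u,1)}\le-\Lambda\Big(\frac H{\sqrt T}-\beta\Big)\le-\frac T2\cdot\frac{\sqrt T}{H},$$
which contradicts (5.4).

*Step 4: Descending the tree.* Call $u$ *good* if it is dominant, $[u]\subset S$, and no later sibling of a node in $[u]$ belongs to $S$. The root is good. We show that a good node $u$ of depth $d<K$ has a good child.

Let $u^*$ be the first node after the subtree of $u$, if there is one. It is a later sibling of a node in $[u]$, so $u^*\notin S$.

Let $\bar y$ be the largest entry of $y$ at a child of $u$. We claim that $\bar y\ge200$. If $p^u$ is optimal, this follows from Step 3 and (5.5). Otherwise, every optimal state has an entry of at least $B$ at some child, and so $\bar y\ge B/b=200$.

If $v'$ is a proper descendant of a child $v$, then every state $x$ with $x_{v'}>0$ has $x_v=h_v\ge2x_{v'}$. Hence $y_{v'}\le\bar y/2$. By (5.5), every row other than those of $[u]$, the children and $u^*$ has norm at most $\bar y/2+2$. Some child has norm at least $\bar y-2$, which is larger. The set $S$ consists of $K>d$ rows of largest norm and omits $u^*$, so it contains a child of $u$.

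Let $v$ be the last child of $u$ that belongs to $S$. It remains to prove that $v$ is dominant. Put $a=200B^{K-d-1}$, the difference between the heights of consecutive children. For a state $x$ in the subtree of $u$, let $\ell(x)$ be the sum of its entries at those children of $u$ that belong to $S$. The vector $x-p^u$ has the following nonzero entries:

- entries at children of $u$ and at $u^*$, with sum at most $7ba$;
- entries at deeper descendants of $u$, with sum at most $7a/200$;
- at most $K-d\le a/200$ entries equal to $4H/\sqrt T$.

By (5.4),
$$|\langle g,x-p^u\rangle-\ell(x)|\le\frac{14ba}{H}+\frac{14a}{200}+\frac{16a}{200}<\frac a4.\tag{5.6}$$

Now $\ell(p^v)=h_v$. Let $x$ be a state in the subtree of $u$ but not in that of $v$. If $d+1<K$, then $\ell(x)\le(h_v-a)+3B\le h_v-a/2$. If $d+1=K$, then $S=[v]$ and $a=200$, so $\ell(x)=x_v\le h_v-a/2$. In both cases, (5.6) shows that $x$ is not optimal. Hence $v$ is good.

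*Step 5: The good leaf is the last node.* By Step 4, there is a good leaf $u$. Suppose that it is not the last node. The optimal states lie in $\{p^u,\hat p^u\}$, so $w_{u^+}\le3B+1\le H$. Step 3 then gives $y=\hat p^u$, and hence $y_{u^+}=y_u+100$. By (5.5) and $u\in S$, we obtain $u^+\in S$. This is impossible, because $u^+$ is a later sibling of a node in $[u]$.

Thus $u$ is the last node, and $w_u\ge h_u-1\ge B-1$. □

### 5.3. Hiding the used coordinates

**Proposition 5.2.** *Let $n$ be large enough in terms of $K$, $b$ and $T$. For every first-order method making at most $(Q-1)T$ calls, there is a placement of the used coordinates for which, with probability at least $1/2$, its output is not $\frac1{8H}$-stationary for $\mathscr L_0$.*

*Proof.* Choose the placement uniformly at random. By averaging, it suffices to consider deterministic methods. Put $N_*=(Q-1)T$.

Going through the nonroot nodes in preorder, split the coordinates of each node $u$ into the groups $\{u,(u,1)\},\{(u,2)\},\dots,\{(u,T)\}$. The last node contributes one group. This gives groups $\mathcal I_0,\dots,\mathcal I_{N_*}$, and every link joins two consecutive groups.

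Let $P_i$ be obtained from $P$ by setting all coordinates in the groups after $\mathcal I_i$ to zero. This operation maps states to states, so $P_i\subset P$. Define $q_i$ like $q$, but using $P_i$, treating the later coordinates as decoys, and deleting the links that involve them. Then $q_i$ depends only on the positions of $\mathcal I_0,\dots,\mathcal I_i$.

We claim that $q=q_i$ on the open set where
$$|w_j|<\beta\quad\text{for all }j\in\mathcal I_i\cup\dots\cup\mathcal I_{N_*}.\tag{5.7}$$
The deleted links vanish there. The two versions of $\Omega$ have the same image when the later coordinates are dropped. Since $P_i\subset P$ and every $I_j$ contains $[-\beta,\beta]$, each point of this image can be completed, in either version, by the later coordinates of $w$. The two distances therefore agree, which proves the claim.

Now simulate the method, with queries $W_0,\dots,W_{N_*-1}$ and output $W_{N_*}$. If $\chi\ge4R$ at $W_i$, answer using $\tilde q=\chi-3R/2$. Otherwise, answer using $q_i$ in place of $q$. In this simulation, $W_i$ depends only on the positions of $\mathcal I_0,\dots,\mathcal I_{i-1}$.

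If $\chi<4R$ at $W_i$, then at most $R_2:=4R/(5\Lambda\beta^2)$ entries of its first column have absolute value at least $\beta$. The remaining positions are conditionally uniform, so (5.7) then fails with probability at most $n_0R_2/(n-n_0)$. For large $n$, a union bound shows that, with probability at least $1/2$, every $W_i$ satisfies either $\chi\ge4R$ or (5.7).

On this event all simulated answers are correct. By Proposition 5.1, the output is not $\frac1{8H}$-stationary. □

**Theorem 5.1.** *There is an absolute constant $C$ with the following property. Let $K,c\ge1$, $\rho\ge C\varepsilon$ and $L\Delta/\rho^2\ge(\rho/\varepsilon)^{K+2}$, and let $n$ be large enough in terms of these parameters. For every randomized first-order method making at most*
$$\Big(\frac{\rho}{C\varepsilon}\Big)^{K/2}\frac{\sqrt{L\Delta}}{\varepsilon}\tag{5.8}$$
*calls, there is an admissible $\Theta$ on $\mathbb R^{n\times c}$ for which, with probability at least $1/2$, the output is not $\varepsilon$-stationary for* (2.1).

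*Proof.* Put $N=L\Delta/\rho^2$, and choose
$$b=\Big\lfloor\frac{\rho}{40000\,\varepsilon}\Big\rfloor\ge2,\qquad T=\Big\lfloor\frac H{40}\sqrt{N/B^K}\Big\rfloor.$$
Then $40H\le\rho/\varepsilon$, so $N\ge(40H)^2B^K$ and $T\ge H^2$.

Let $\nu=\Delta/(17\rho B^K)$ and $\Theta(W)=\rho\nu\,\Theta_0(W/\nu)$. Then $\mathscr L(W)=\rho\nu\,\mathscr L_0(W/\nu)$. By Lemma 5.1, the initial gap is at most $\Delta$, and $\nabla\Theta$ is Lipschitz with constant
$$90\Lambda\rho/\nu=1530\,\Lambda B^K\rho^2/\Delta\le L.$$
Thus $\Theta$ is admissible. If $W$ is $\varepsilon$-stationary for $\mathscr L$, then $W/\nu$ is $\frac1{8H}$-stationary for $\mathscr L_0$. Finally,
$$(Q-1)T\ge\frac{b^K}{2}\cdot\frac{H}{80}\sqrt{\frac{N}{B^K}}=\frac{H\sqrt N}{160}\Big(\frac b{200}\Big)^{K/2}.$$
Since $b\ge\rho/(80000\,\varepsilon)$ and $H=1000b$, this exceeds (5.8) when $C$ is large enough. Proposition 5.2 completes the proof. □

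The next consequence shows that every dimension-free bound with a power of $L$ below one must pay a power of $\rho/\varepsilon$ that grows linearly with $K$.

**Corollary 5.1.** *Fix $K$ and $c$. Suppose that, for all $n$ and all $\varepsilon\le\rho\le\sqrt{L\Delta}$, some first-order method finds an $\varepsilon$-stationary point for every admissible $\Theta$ using at most $C_K(\rho/\varepsilon)^a(L\Delta/\rho^2)^\theta$ calls in expectation. Then $\theta\ge1/2$ and $a\ge(K+2)(1-\theta)$.*

*Proof.* By Markov's inequality and Theorem 5.1, the assumed bound is at least one third of (5.8) whenever that theorem applies. Letting $L\to\infty$ gives $\theta\ge1/2$. Taking $L\Delta/\rho^2=(\rho/\varepsilon)^{K+2}$ and letting $\rho/\varepsilon\to\infty$ gives $a+\theta(K+2)\ge K+2$. □

**Remark 5.1.** The requirement that $n$ be large cannot be dropped. With $j=\lceil\sqrt K\rceil+1$, the second bound of Theorem 4.1 has a first factor of only $(2nK\rho/\varepsilon)^{O(\sqrt K)}$.

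**Remark 5.2.** If all rows of $\nabla\Theta$ have norm at most $\rho$ everywhere, then making the gradient small on any fixed set of $K$ features gives an approximate stationary point, so the task is convex. The difficulty above therefore arises only below this exactness threshold. Penalty parameters below the threshold are the ones recommended in [1, Remark 3.1].

## 6. Conclusions

In this paper, we showed that the $\ell_{2,1}-\ell_{K,21}$ penalty is compatible with the accelerated dependence $\sqrt L$, up to a logarithm, for any number of features. Under the assumptions of Theorem 5.1, the optimal overhead is $(\rho/\varepsilon)^{K/2+O(1)}$, apart from that logarithm and factors depending only on $K$. Our method bounds the number of oracle calls and is not proposed as a practical solver. It remains open to close the additive gap of $2$ in the exponent, to decide whether a deterministic method can attain the leading exponent $K/2$, and to determine whether direct access to the data matrix allows a faster method for the regression model of [1].
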